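# Identifying an Ungauged Network from Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the unobserved part of a max-linear Bayesian network can be identified when noise travels with the flow. For a root-directed tree with Gumbel innovations and Gaussian noise, the distribution at the root alone determines the tree, all edge weights and all noise variances. No parameter values are excluded. For an arbitrary directed acyclic graph, with regularly varying innovations of unknown law and generic parameters, gauges at the sources and sinks determine every hidden node, edge and weight. Two gauges can therefore suffice for a network of any size. Both statements fail without noise. We also give a distribution-free algorithm that recovers the ungauged confluences of a river, with a finite-sample guarantee.

*Keywords:* Bayesian network, causal inference, extreme value analysis, hidden nodes, identifiability, max-linear model.

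## 1. Introduction

Floods and pollutants spread through networks, so that a large value at one place often has its cause further upstream. Max-linear Bayesian networks (Gissibl and Klüppelberg, 2018) describe this mechanism. Each node of a directed acyclic graph (DAG) takes the largest of its own innovation and the weighted values of its parents.

Most work on learning such networks concerns the edges between observed nodes. Gissibl et al. (2021) treat noise-free data, Buck and Klüppelberg (2021) allow one-sided noise, and Adams et al. (2025) estimate the weights of a known graph under Gaussian noise. Tran et al. (2021) introduce the QTree algorithm for root-directed trees and prove its consistency. Recent methods based on tail behaviour include Li and Castro-Camilo (2026) and Bücher and Krali (2026).

Hidden nodes have mainly been approached in two ways. The first is to work around them. Gnecco et al. (2021) recover a causal order of the observed nodes, and Krali et al. (2023) decide when the observed nodes again form a max-linear network. The second is to take the graph as known and ask which parameters remain identifiable (Asenova et al., 2021; Asenova and Segers, 2022). Neither approach recovers an unknown graph on the hidden nodes.

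### 1.1. The Ungauged River Problem

Tran et al. (2021) are motivated by tracing contaminants through an underground waterway that cannot be surveyed. In their Extremal River Problem, the nodes are the measuring stations. The junctions of an unsurveyed waterway, however, carry no sensors. The issue arises above ground too: one station in their Colorado data has six parents, and the tree on the stations does not say in which order these six streams join. We therefore pose the following problem.

> **Ungauged River Problem.** From the joint distribution at a set of gauges, find the whole network: the number of ungauged nodes, all edges and all weights.

### 1.2. Main contributions and structure of the paper

Theorem 1 solves this problem for all root-directed trees, using a single gauge. Theorem 2 solves it for generic networks on arbitrary DAGs, using gauges at the sources and sinks. Neither theorem bounds the number of hidden nodes or requires a hidden node to have an observed child. To our knowledge, these are the first results of this kind for causal models of extremes.

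Several ideas come from elsewhere. Shared noise reveals shared paths in network tomography (Berkolaiko et al., 2018), although there the individual paths are measured. Identification from the law of a Gaussian maximum goes back to Anderson and Ghurye (1977) and Basu and Ghosh (1978). Sending covariates to infinity is familiar from competing risks (Heckman and Honoré, 1989). Our tools for iterated integrals and divergent series are credited where they are used.

Section 2 presents the model and the identifiability theorems, Section 3 treats estimation, and Section 4 gives a summary. All proofs are in the Supplementary Material.

**Notations.** A source has no parents and a sink has no children. In a root-directed tree, every node other than the root has exactly one child. Paths are directed and may consist of one node. A path $\tau$ in a DAG is determined by its node set, and we identify the two. Thus $|\tau|$ is its number of nodes, and $c(\tau)$ denotes the sum of its edge weights. We write $\varphi_{m,v}$ for the normal density with mean $m$ and variance $v$, and $\bar F=1-F$.

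## 2. Identifying the network

### 2.1. The data generation model

Let $\mathcal D=(V,E)$ be a finite DAG with real edge weights $c_{ij}$. On the logarithmic scale, the model is

$$X_i=\Big(Z_i\vee\bigvee_{j\to i}(c_{ij}+X_j)\Big)+\varepsilon_i,\qquad i\in V.\tag{1}$$

The innovations $Z_i$ have a common distribution function $F$, the noise variables are $\varepsilon_i\sim N(0,\sigma_i^2)$ with $\sigma_i>0$, and all are independent. The common law $F$ fixes the otherwise arbitrary location of the hidden variables. Solving the recursion gives

$$X_i=\bigvee_{k}\ \bigvee_{\tau:\,k\rightsquigarrow i}\Big(Z_k+c(\tau)+\sum_{v\in\tau}\varepsilon_v\Big).\tag{2}$$

Equation (1) is the noise model displayed in Section 2.3.1 of Tran et al. (2021), read as a recursion and with Gaussian noise. Their consistency proof instead adds the noise after the recursion has been solved. Our results require noise that propagates as in (1).

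The innovations are *Gumbel* if $F(z)=\exp(-e^{-\alpha z})$ for some $\alpha>0$. More generally, they are *regularly varying* (on the original scale) if $\bar F>0$ and, for some $\alpha>0$,

$$\bar F(u-z)/\bar F(u)\to e^{\alpha z}\quad\text{as }u\to\infty,\qquad z\in\mathbb R.\tag{3}$$

We observe $X_O$ for a set $O\subseteq V$ of *gauges*. Two networks with the same gauges *agree up to relabelling* if they have the same $F$ and there is a graph isomorphism that fixes every gauge and preserves all weights and variances.

### 2.2. Intuition

Without noise, the problem has no solution. Take a tree with root $r$ and Gumbel innovations, and let $m_k$ be the weight of the path from $k$ to $r$. Then $X_r$ is itself Gumbel, whatever the tree. Gauging the set $A$ of sources does not help, because

$$X_r=Z'\vee\bigvee_{s\in A}(X_s+m_s),$$

where $Z'$ is an independent Gumbel variable whose location depends only on $\sum_{k\notin A}e^{\alpha m_k}$. The $m_k$ with $k\ne r$ are free parameters. Hence any two trees on the same sources, each with a hidden node, can produce the same law.

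Noise breaks this invariance. Two streams that meet above the outlet pick up the same noise from their confluence onwards. A rare large inflow at a hidden node also acts as a probe. It favours large noise values downstream of that node, and so shifts the mean of every path by an amount that records their overlap.

### 2.3. The identifiability theorems

**Theorem 1 (One gauge).** *Consider two networks on root-directed trees with Gumbel innovations, each gauged only at its root. If the two root variables have the same distribution, then the networks agree up to relabelling.*

The sizes of the trees, their weights, their variances and their values of $\alpha$ are all unrestricted.

For general DAGs we use one of two genericity conditions.

- **(U)** Distinct subsets of $V$ have distinct sums of the variances $\sigma_v^2$.
- **(E)** All variances equal one value $\sigma^2$, and $n_0\alpha\sigma^2+\sum_{e\in E}n_ec_e\neq0$ for all integers $n_0,n_e$ of modulus at most $2|V|^2$ such that the $n_e$ are not all zero.

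Condition (U) removes finitely many hyperplanes of variances and allows all weights. Condition (E) covers identically distributed noise, as in Tran et al. (2021), and removes finitely many hyperplanes of weights.

**Theorem 2 (Sources and sinks).** *Consider two networks on arbitrary DAGs without isolated nodes, with regularly varying innovations and the same set $O$ of gauges. Suppose that, in each network, $O$ contains all sources and sinks. Suppose also that both satisfy* (U), *or both satisfy* (E). *If $X_O$ has the same distribution in the two networks, then they agree up to relabelling.*

**Remark 1.** We need not know which gauges are sources. All edges are identified, including those on no path of maximal weight. Without noise, such edges are not identifiable even when every node is gauged (Gissibl et al., 2021).

**Remark 2.** An ungauged sink has no effect on $X_O$, so sinks must be gauged. Theorem 1 also cannot extend to all regularly varying $F$. Indeed, $X_r=(X_r-\varepsilon_r)+\varepsilon_r$ represents the root variable as a network with one node and a regularly varying innovation.

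## 3. Estimating the network

### 3.1. Consistency

Throughout this section we have $n$ independent copies of $X_O$.

**Corollary 1.** *For Gumbel innovations, each of the three classes in Theorems 1 and 2 admits a strongly consistent estimator. Almost surely, the estimated graph is eventually correct and the estimated parameters converge, up to relabelling. No bound on $|V|$ is needed.*

This estimator searches over graphs, and we have no rate for it. For the confluences of a river there is an explicit alternative.

### 3.2. An algorithm for ungauged confluences

Consider (1) on a root-directed tree that is gauged at its root $r$ and its $d$ sources. In this subsection the innovations and noise variables are independent but have *arbitrary* laws, with finite noise variances.

A *confluence* is a node with at least two parents. Its *catchment* is the set of sources upstream of it. The catchments describe the branching of the river. We assume that $\sigma_v^2\ge s>0$ at every confluence.

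For a source $a$ with path $\tau_a$ to the root, put $G_a=c(\tau_a)+\sum_{v\in\tau_a\setminus\{a\}}\varepsilon_v$. For $a\ne b$,

$$\gamma_{ab}:=\operatorname{Cov}(G_a,G_b)=\sum_{v\in\tau_a\cap\tau_b}\sigma_v^2 .$$

We estimate these scores from simultaneous extremes at $a$ and $b$.

**Algorithm 1.** *Parameters:* $u\in\mathbb R$, $T>0$, $N\in\mathbb N$ and $s$.

1. Divide $(-T,T]$ into intervals $J_1,\dots,J_N$ of length $h=2T/N$.
2. Let $\hat H_{ab}(l,m)$ be the frequency of $X_r\le u$ among the observations with $u-X_a\in J_l$ and $u-X_b\in J_m$. Define $\hat H_a(l)$ in the same way, using only the first condition. Empty cells receive the value zero.
3. Set $\hat\gamma_{ab}=h^2\sum_{l,m}\{\hat H_{ab}(l,m)-\hat H_a(l)\hat H_b(m)\}$.
4. Return the sets $\{a\}\cup\{b'\ne a:\hat\gamma_{ab'}>\hat\gamma_{ab}-s/2\}$ for all $a\neq b$.

Let $\beta(T)$ be the largest change in any $\gamma_{ab}$ when $G_a$ and $G_b$ are clipped to $[-T,T]$. Then $\beta(T)\to0$ as $T\to\infty$.

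**Theorem 3.** *Suppose that $\mathbb P(X_r>u)\le1/N$, that $\mathbb P(u-X_a\in J_l)\ge q$ for all $a$ and $l$, and that $40T^2/N+\beta(T)<s/4$. Then Algorithm 1 returns exactly the catchments of the confluences with probability at least*

$$1-3d^2N^2\exp\{-nq^2/(8N^2)\}.$$

*In particular, take Gumbel innovations with fixed $\alpha$ and Gaussian noise, with all path weights and path variances bounded in modulus by a constant. For suitable parameters, $n=O(|V|^2s^{-7}\log(|V|/\eta))$ observations give success probability at least $1-\eta$.*

The hypotheses can be met with $q>0$ whenever the source variables have full support.

## 4. Summary

Propagating noise makes the hidden part of a max-linear network identifiable. One gauge determines a tree, and gauges at the sources and sinks generically determine any DAG. For trees, the confluences of gauged streams can be recovered by an explicit algorithm without distributional assumptions.

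Theorems 1 and 2 use the Gaussian form of the noise in an essential way, and they do not say how many observations full recovery requires. Three questions remain open: (i) whether one gauge determines a general DAG under Gumbel innovations, (ii) whether Theorem 2 holds without genericity, and (iii) the optimal sample size in Theorem 3.

# Supplementary Material

## S1. Proof of Theorem 1

The law at the root determines the moments of a sum of correlated lognormal variables. We expand these moments to all exponential orders. From the expansion we construct an operator that removes one branch of the tree, and iterating it gives a polynomial whose roots identify branches. The operator is analogous to the derivation on factorially divergent series of Borinsky (2018).

Write $(p)_j=p(p-1)\cdots(p-j+1)$.

**Lemma S1.** *Let $(G_k)_{k\in I}$ be a finite, possibly degenerate, Gaussian vector with means $m_k$ and covariances $\Sigma_{kl}$. Let $v>0$ satisfy $\Sigma_{kl}\le v$, with strict inequality when $k\ne l$. Put $K=\{k:\Sigma_{kk}=v\}$ and $S=\sum_ke^{G_k}$. Define*

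$$B(j,x)=\sum_{k,n}\frac{\mathbb E\exp\{\sum_{i\ne k}n_i(G_i-G_k)\}}{\prod_{i\neq k} n_i!},\tag{S1}$$

*where the sum runs over $k\in K$ and $n\in\mathbb N_0^{I\setminus\{k\}}$ with*

$$\sum_i n_i=j,\qquad m_k-\sum_i n_i(v-\Sigma_{ki})=x.$$

*Then, for every $x_0$, as the integer $p$ tends to infinity,*

$$e^{-vp^2/2}\,\mathbb ES^p=\sum_{j\ge0,\ x\ge x_0}B(j,x)\,(p)_j\,e^{xp}+O(e^{x_0p}).\tag{S2}$$

*The sum is finite. For given $v$, the coefficients $B(j,x)$ are determined by the moment sequence and depend linearly on it.*

*Proof.* The case $|I|=1$ is immediate. Otherwise let $\delta$ be the smallest positive value of $v-\Sigma_{kl}$. Since $v-\Sigma_{ki}\ge\delta$ for $i\neq k$, the sum in (S2) is finite.

Expand $S^p$ by the multinomial theorem, with multi-indices $n$ of total $p$. Fix $J$ and let $p>2J$. If $n_k=p-j$ for some $k\in K$ and $j\le J$, then this $k$ is unique. Writing $Y=\sum_{i\ne k}n_i(G_i-G_k)$, the corresponding term is

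$$\frac{(p)_j}{\prod_{i\ne k}n_i!}\,\mathbb Ee^{pG_k+Y}
=\frac{(p)_j\,\mathbb Ee^{Y}}{\prod_{i\ne k}n_i!}\exp\Big\{\frac{vp^2}2+p\Big(m_k-\sum_{i\ne k}n_i(v-\Sigma_{ki})\Big)\Big\}.$$

Every other multi-index has $n_k<p-J$ for all $k\in K$, and hence

$$vp^2-n^\top\Sigma n=\sum_{k,l}n_kn_l(v-\Sigma_{kl})\ge\delta\Big(p^2-\sum_{k\in K}n_k^2\Big)\ge\delta Jp.$$

These other terms total at most $e^{vp^2/2-\delta Jp/2}(\sum_ke^{m_k})^p$. Taking $J$ large proves (S2).

Finally, a finite sum of terms $(p)_je^{xp}$ that is $O(e^{x_0p})$ has no nonzero term with $x>x_0$. This gives uniqueness, and linearity follows. ∎

**Proof of Theorem 1.** Let $\tau_k$ be the path from $k$ to the root $r$, and put $G_k=c(\tau_k)+\sum_{i\in\tau_k}\varepsilon_i$. Conditioning on the noise in (2) gives

$$\mathbb P(X_r\le x)=\mathbb E\exp(-e^{-\alpha x}W),\qquad W=\sum_ke^{\alpha G_k}.$$

Thus $\mathbb P(X_r>x)\sim e^{-\alpha x}\,\mathbb EW$, which determines $\alpha$. Rescale so that $\alpha=1$. The Laplace transform of $W$ is then known, and so are its moments.

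We prove by induction on the number of nodes that these moments determine the tree, the variances and the means $m_k=\mathbb EG_k$. In the induction the means may be arbitrary, including $m_r$. The weights follow from $c_{ij}=m_j-m_i$.

*Step 1: the variance at the root.* Here $\Sigma_{kl}=\sum_{i\in\tau_k\cap\tau_l}\sigma_i^2$. The number

$$v=\max_k\Sigma_{kk}=\lim_{p\to\infty}2p^{-2}\log\mathbb EW^p$$

is known, and Lemma S1 applies because all $\sigma_i$ are positive. All terms in (S1) are positive. Therefore

$$m_*:=\min\{x:B(0,x)>0\}=\min_{k\in K}m_k$$

is known. The tree has one node exactly when $B(1,\cdot)\equiv0$, and then $\sigma_r^2=v$ and $m_r=m_*$.

Otherwise put $a=v-\sigma_r^2>0$. We have $v-\Sigma_{ki}\le a$, with equality for $i=r$. Hence $\min\{x:B(1,x)>0\}=m_*-a$, which determines $a$ and $\sigma_r^2$.

*Step 2: removing a branch.* For a parent $u$ of $r$, let $W_u$ be the sum of $e^{G_k-\varepsilon_r}$ over $u$ and its ancestors. This is the variable $W$ of a smaller tree, the *branch* at $u$. For a set $U$ of parents of $r$, put

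$$Y_U=e^{m_r}+\sum_{u\in U}W_u.$$

The $W_u$ are independent. If $f_u$ and $f_U$ are the formal series $\sum_p\mathbb E[(\cdot)^p]\,t^p/p!$ of $W_u$ and $Y_U$, then

$$f_U=\exp(e^{m_r}t)\prod_{u\in U}f_u.$$

Let $U_0$ be the set of all parents of $r$. Since $W=e^{\varepsilon_r}Y_{U_0}$ with independent factors, $f_{U_0}$ is known.

Let $N_u$ count the nodes $k\in K$ in the branch at $u$ with $m_k=m_*$. At least one $N_u$ is positive. Apply Lemma S1 to $Y_U$, with the variables $G_k-\varepsilon_r$ and with $a$ in place of $v$.

A term of (S1) of total order $j$ has $x\ge m_*-ja$. Equality holds exactly when $m_k=m_*$ and $n$ is supported on $r$ and on the branches not containing $k$. The variables indexed by this support are independent of $G_k-\varepsilon_r\sim N(m_*,a)$. The multinomial theorem therefore gives

$$B(j,m_*-ja)=e^{-jm_*+aj^2/2}\sum_{u\in U}N_u\,\frac{\mathbb E\,Y_{U\setminus\{u\}}^{\,j}}{j!}.\tag{S3}$$

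Consider the series whose moment sequences have an expansion (S2) with $a$ in place of $v$. On this vector space, define a linear operator by

$$\Delta f=\sum_{j\ge0}e^{jm_*-aj^2/2}\,B_f(j,m_*-ja)\,t^j.$$

The operator depends only on the known numbers $a$ and $m_*$. By (S3),

$$\Delta f_U=\sum_{u\in U}N_uf_{U\setminus\{u\}}.$$

*Step 3: factorization.* Iterating the last identity yields

$$\sum_{j\ge0}\frac{z^j}{j!}\,\Delta^jf_{U_0}=\exp(e^{m_r}t)\prod_{u\in U_0}(f_u+N_uz).\tag{S4}$$

The left side is a known polynomial in $z$ over the integral domain $\mathbb R[[t]]$. Its roots, with multiplicities, are the series $-f_u/N_u$ with $N_u>0$. Each $f_u$ has constant term one, so the multiset $\{f_u:N_u>0\}$ is known.

By induction these branches are determined. Dividing $f_{U_0}$ by their series, and restoring the factor $e^{\varepsilon_r}$, gives the moments for the tree with these branches deleted. That tree is smaller, so it is also determined. ∎

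## S2. Proof of Theorem 2

The proof has four parts. We first develop a calculus that separates the normal densities in a Gaussian integral. We then extract two such integrals from the tail of the observed law. Their first derivatives list the paths, and a second differentiation shows which nodes the paths share. Finally we identify the weights.

A quantity is called *known* if it is obtained from the law of $X_O$ by a rule that applies to both networks.

### S2.1. A calculus for Gaussian integrals

For words $w$ whose letters are normal densities, define

$$I_\emptyset=1,\qquad I_{\varphi w}(t)=\int_0^t\varphi(x)I_w(x)\,dx.$$

Let $\mathcal G$ be the real span of these functions.

**Lemma S2.** *The $I_w$ are linearly independent. Consequently, every $f\in\mathcal G$ has a unique finite representation*

$$f'=\sum_\varphi\varphi\,\partial_\varphi f,\qquad\partial_\varphi f\in\mathcal G,$$

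*and the maps $\partial_\varphi$ are linear. Every function whose derivative has this form belongs to $\mathcal G$.*

*Proof.* Fix finitely many distinct normal densities. They are multiples of $e^{Q_1},\dots,e^{Q_M}$, where the $Q_i$ are distinct real quadratics vanishing at zero. Let $\Gamma$ be the additive group generated by the $Q_i$. Let $\mathbb F$ be the differential field generated over $\mathbb C(t)$ by the $e^{Q_i}$.

We claim that no nontrivial constant combination $\sum a_ie^{Q_i}$ has a primitive in $\mathbb F$. The functions $e^Q$, $Q\in\Gamma$, are linearly independent over $\mathbb C(t)$, by their growth at $+\infty$. Thus, for real $t_0$, the map $e^Q\mapsto e^{Q(t_0)}e^Q$ extends to an automorphism of $\mathbb F$ over $\mathbb C(t)$ that commutes with differentiation.

Choose $t_0$ so that the $Q_i(t_0)$ are distinct. If the combination has a primitive in $\mathbb F$, apply powers of this automorphism and invert a Vandermonde matrix. Each $a_ie^{Q_i}$ then has a primitive in $\mathbb F$. By Liouville's theorem, a normal density has no elementary primitive (Rosenlicht, 1972). Hence all $a_i$ vanish.

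The rest is the argument of Deneufchâtel et al. (2011, Theorem 1). Order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum a_wI_w=0$ over $\mathbb F$. Choose one whose largest word $w_0$ is as small as possible, and normalize $a_{w_0}=1$. Clearly $w_0\ne\emptyset$. Differentiation gives

$$\sum_w\Big(a_w'+\sum_\varphi a_{\varphi w}\varphi\Big)I_w=0.$$

This relation involves only words smaller than $w_0$, so all its coefficients vanish. In particular, $a_w$ is constant whenever $w$ has the same length as $w_0$. Writing $w_0=\psi w_1$, we obtain $\sum_\varphi a_{\varphi w_1}\varphi=-a_{w_1}'$, with constant coefficients that are not all zero. This contradicts the claim.

The remaining assertions follow by integrating from $0$ to $t$. ∎

We say that $\varphi$ *occurs in* $f$ if $\partial_\varphi f\not\equiv0$. The next lemma is a reduction formula in the spirit of Plackett (1954).

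**Lemma S3.** *Let $\xi$ be a nondegenerate Gaussian vector in $\mathbb R^M$, let $b\in\mathbb R^M$, and let $P$ be a polyhedron with nonempty interior. For each facet, choose an affine function $D$ that vanishes on it and is positive in the interior of $P$. Then $f(t)=\mathbb P(\xi+tb\in P)$ is positive and belongs to $\mathcal G$. Moreover,*

$$f'=\sum_D\pm\,\varphi_D f_D,$$

*where the sum runs over the facets for which $t\mapsto\mathbb ED(\xi+tb)$ has nonzero slope. The sign is that of the slope, $\varphi_D$ is a normal density whose mean is the zero of this affine function, and $f_D\in\mathcal G$ is positive.*

*Proof.* After an affine change of coordinates, $\xi$ is standard normal. Take $D(x)=n_D\cdot x-h_D$, with $n_D$ the inner unit normal, and put $\kappa_D=n_D\cdot b$. The divergence theorem gives

$$f'(t)=\sum_D\kappa_D\,\varphi_{0,1}(h_D-\kappa_Dt)\,f_D(t).$$

Here $f_D(t)$ is the standard Gaussian measure in $n_D^\perp$ of the projection of the facet translated by $-tb$. This is a function of the same kind in dimension $M-1$, equal to one if $M=1$. For $\kappa_D\ne0$, the factor preceding $f_D$ is $\operatorname{sign}(\kappa_D)\,\varphi_{h_D/\kappa_D,\,\kappa_D^{-2}}(t)$. Induction on $M$ completes the proof. ∎

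### S2.2. What the gauges reveal

By (3), $C=\sup_u\bar F(u-1)/\bar F(u)$ is finite, and so

$$\bar F(u-z)/\bar F(u)\le C^{1+|z|}\quad\text{for all }u,z.\tag{S5}$$

Dominated convergence gives Breiman's relation $\mathbb P(Z+G>u)\sim\bar F(u)\,\mathbb Ee^{\alpha G}$ for Gaussian $G$ independent of $Z$.

We first recover ancestry among the gauges, following the idea of Gnecco et al. (2021). For $i\ne j$,

$$\mathbb P(X_i\le0\mid X_j>u)\to0\quad\Longleftrightarrow\quad j\text{ is an ancestor of }i.$$

Indeed, if $j$ is an ancestor, then $X_i\ge X_j+G$ with $G$ Gaussian and independent of $X_j$. If it is not, then $X_i$ is independent of $(Z_j,\varepsilon_j)$. In that case

$$\mathbb P(X_i\le0,\,X_j>u)\ge\mathbb P(X_i\le0)\,\bar F(u)/2,$$

whereas $\mathbb P(X_j>u)=O(\bar F(u))$ by (2).

The sources are the gauges without gauged ancestors, so they are known. Each source $s$ satisfies

$$\mathbb P(X_s>u)\sim\beta_s\bar F(u),\qquad\beta_s=e^{\alpha^2\sigma_s^2/2}.\tag{S6}$$

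Hence $\alpha$ is known.

Now fix a gauge $r$ that is not a source, and restrict the graph to $r$ and its ancestors. Let $A$ be the known set of sources of this graph, and let $V^\circ$ be its remaining nodes. Until the last paragraph of Section S2.4, all paths end at $r$.

Let $L_k$ be the maximum of $c(\tau)+\sum_{v\in\tau\setminus A}\varepsilon_v$ over paths $\tau$ starting at $k$. The vector $X_A$ has a positive density and is independent of the innovations and noise on $V^\circ$. By (2),

$$\mathbb P(X_r\le u\mid X_A=u\mathbf 1+x)=\mathbb E\Big[\mathbf 1\Big\{\max_{s\in A}(x_s+L_s)\le0\Big\}\prod_{k\in V^\circ}F(u-L_k)\Big].$$

The right side is continuous in $x$, because the $L_s$ have no atoms. It is therefore known for every $u$ and $x$. By (3), (S5) and dominated convergence, as $u\to\infty$ it equals

$$K_0(x)-\bar F(u)K_1(x)+o(\bar F(u)),$$

where

$$K_0(x)=\mathbb P\Big(\max_s(x_s+L_s)\le0\Big),\qquad K_1(x)=\sum_{k\in V^\circ}\mathbb E\Big[e^{\alpha L_k};\ \max_s(x_s+L_s)\le0\Big].$$

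By (S6), both $K_0$ and $K_1/\beta_s$ are known, for every $s\in A$.

Choose a nonempty set $B\subseteq A$ and a number $\rho>0$. Send $x_s\to-\infty$ for $s\notin B$. For $s\in B$, put $x_s=\varepsilon_s'-t$ and integrate over independent auxiliary variables $\varepsilon_s'\sim N(0,\rho)$.

From now on we write $\varepsilon_s$ for the auxiliary variable at a source. For any path $\tau$ put

$$G_\tau=c(\tau)+\sum_{v\in\tau}\varepsilon_v,\qquad m_\tau=c(\tau).$$

Let $\nu(I)$ be the total noise variance of a node set $I$, with each source counted as $\rho$. Let $\Pi_B$ be the set of paths starting in $B$. We have obtained the functions

$$\Psi_0(t)=\mathbb P\Big(\max_{\pi\in\Pi_B}G_\pi\le t\Big),\qquad
\Psi_1=\sum_{k\in V^\circ}\Psi_{1,k},\qquad\Psi_{1,k}(t)=\mathbb E\Big[e^{\alpha L_k};\ \max_{\pi\in\Pi_B}G_\pi\le t\Big].$$

The functions $\Psi_0$ and $\Psi_1/\beta_s$ are known. The unknown positive factor does not affect which densities occur in $\Psi_1$ or in its coefficients.

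### S2.3. Recovering the graph

Below, $\pi$ denotes a path in $\Pi_B$ and $\tau$ a path starting in $V^\circ$. Let $C_\pi$ be the set of noise vectors at which $G_\pi$ is maximal in $\Pi_B$. Let $C_\tau$ be the set at which $G_\tau$ is maximal among paths with the same starting node.

Differences of path values do not involve $\varepsilon_r$. We therefore regard these *cells* as polyhedra in the remaining noise coordinates. Distinct paths have distinct node sets, so ties lie on hyperplanes. Write $\pi_v$ for the terminal segment of $\pi$ starting at $v$.

**Lemma S4.** *Every $C_\pi$ has nonempty interior, and $C_\pi\subseteq C_{\pi_v}$ for $v\in\pi\setminus A$. If $C_\pi\cap C_\tau$ has nonempty interior, then $\pi\cap\tau=\pi_v$ for some $v\in\pi\setminus A$.*

*Proof.* For the first claim, make the noise very positive on $\pi$ and very negative elsewhere. The second holds because every terminal segment of a maximal path is maximal from its starting node.

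For the third, take an interior point with no ties, and let $v$ be the first node of $\pi$ on $\tau$. The segments of $\pi$ and $\tau$ from $v$ are both maximal, so they coincide. Also $v\notin A$, because $\tau$ contains no source. ∎

Put $w_\tau=\mathbb Ee^{\alpha G_\tau}$, and let $\mathbb P_\tau$ be the law with density $e^{\alpha G_\tau}/w_\tau$ relative to $\mathbb P$. This change of measure preserves covariances and shifts the mean of $G_\pi$ by $\alpha\nu(\pi\cap\tau)$. Splitting according to the maximal paths gives

$$\Psi_1'(t)=\sum_{\pi,\tau}\varphi_{m_\pi+\alpha\nu(\pi\cap\tau),\,\nu(\pi)}(t)\;w_\tau\,\mathbb P_\tau(C_\pi\cap C_\tau\mid G_\pi=t).\tag{S7}$$

For $\Psi_{1,k}$ we keep the paths $\tau$ starting at $k$. For $\Psi_0$ we use only $\tau=\emptyset$, with $G_\emptyset=0$ and $C_\emptyset$ the whole space.

Given $G_\pi=t$, the noise coordinates other than $\varepsilon_r$ are nondegenerate Gaussian. Their covariance is constant and their mean is affine in $t$. By Lemma S3, each conditional probability in (S7) belongs to $\mathcal G$. It is positive if its polyhedron has nonempty interior, and zero otherwise. Thus there is no cancellation, and Lemmas S2 and S4 show that

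$$\begin{aligned}
&\text{the densities occurring in }\Psi_0\text{ are }\varphi_{m_\pi,\,\nu(\pi)},&&\pi\in\Pi_B,\\
&\text{the densities occurring in }\Psi_1\text{ are }\varphi_{m_\pi+\alpha\nu(\pi_v),\,\nu(\pi)},&&\pi\in\Pi_B,\ v\in\pi\setminus A.
\end{aligned}\tag{S8}$$

The smallest means in the two lists differ by $\alpha\sigma_r^2$. Hence $\sigma_r^2$ is known.

**Case (U).** Take $B=\{s\}$. Distinct paths from $s$ have distinct values of $\nu(\pi)$. Grouping the densities in (S8) by variance gives, for each path, its weight $m_\pi$ and all the numbers $\nu(\pi_v)$. Successive differences give the ordered list of variances of its non-source nodes. Distinct nodes have distinct variances, so these lists, over all $s\in A$, determine the graph.

**Case (E).** The common variance is known. Dividing all variables by $\sigma$ preserves (E), so assume $\sigma=1$ and take $\rho=1$. Then $\nu(I)=|I|$.

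By (E), the weights $m_\pi$ are distinct and can serve as names for the paths. Using (S8) with $B=\{s\}$, we know the source, weight and length of each path in $\Pi_A$. Let $\ell\le|V|$ be the largest length. No path ending at $r$ is longer.

Now take $B=A$. We must decide which positions on different paths hold the same node.

*Step 1: a second differentiation.* For $0\le j<|\pi|$, let $f_{\pi,j}$ be the coefficient of $\varphi_{m_\pi+\alpha j,\,|\pi|}$ in the derivative of $\Psi_0$ if $j=0$, and of $\Psi_1$ otherwise. By (E), the number $m_\pi+\alpha j$ determines $(\pi,j)$. Therefore

$$f_{\pi,j}(t)=\sum_{\tau:\,|\pi\cap\tau|=j}w_\tau\,\mathbb P_\tau(C_\pi\cap C_\tau\mid G_\pi=t).$$

Each facet of $C_\pi\cap C_\tau$ is given by a difference $D$ of two path values. Such a difference has the form

$$D=\sum_{e}a_e\,(c_e+\varepsilon_{e^-}),\qquad 0\ne a\in\{-1,0,1\}^E,$$

where $e^-$ is the starting node of the edge $e$. Put $\kappa_D=\operatorname{Cov}(D,G_\pi)$ and $\lambda_D=\operatorname{Cov}(D,G_\tau)$. Both are integers of modulus at most $\ell$. We have

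$$\mathbb E_\tau[D\mid G_\pi=t]=a\cdot c+\alpha\lambda_D+\frac{\kappa_D}{|\pi|}(t-m_\pi-\alpha j).$$

By Lemma S3, a facet with $\kappa_D\neq0$ contributes to $f_{\pi,j}'$ a normal density with mean

$$m_\pi+\alpha j-|\pi|\,\frac{a\cdot c+\alpha\lambda_D}{\kappa_D}.\tag{S9}$$

Its coefficient is a function with the sign of $\kappa_D$.

Let $\pi'\ne\pi$ be in $\Pi_A$, and take integers $1\le\kappa\le\ell$ and $|\lambda|\le\ell$. Call $(\pi',\kappa,\lambda)$ *detected in* $f_{\pi,j}$ if a density with mean

$$m_\pi+\alpha j-|\pi|\,\frac{m_\pi-m_{\pi'}+\alpha\lambda}{\kappa}\tag{S10}$$

occurs in $f_{\pi,j}$. Whether a triple is detected is known.

Suppose (S9) equals (S10). Let $a'$ be the difference of the edge indicators of $\pi$ and $\pi'$. Clearing denominators gives an integer relation with coefficients of modulus at most $2\ell^2$. By (E),

$$\kappa a=\kappa_Da',\qquad\kappa\lambda_D=\kappa_D\lambda.$$

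The nonzero vectors $a$ and $a'$ have entries in $\{-1,0,1\}$, so $D=\pm(G_\pi-G_{\pi'})$. The minus sign is impossible, because both $D$ and $G_\pi-G_{\pi'}$ are positive in the interior of the cell. Hence

$$D=G_\pi-G_{\pi'},\qquad\kappa=\kappa_D=|\pi\setminus\pi'|,\qquad\lambda=|\tau\cap\pi|-|\tau\cap\pi'|.\tag{S11}$$

In particular, all contributions with mean (S10) are positive and cannot cancel. A triple is therefore detected exactly when some full-dimensional cell $C_\pi\cap C_\tau$ with $|\pi\cap\tau|=j$ has a facet satisfying (S11).

*Step 2: shared nodes of neighbouring paths.* Call $\pi'$ a *neighbour* of $\pi$ if $\pi\setminus\pi'\ne\emptyset$ and $C_\pi$ has a facet in $\{G_\pi=G_{\pi'}\}$. Taking $j=0$ shows that the neighbours of $\pi$, and the numbers $|\pi\setminus\pi'|$, are known.

Fix a neighbour $\pi'$, and let $\pi^j$ consist of the last $j$ nodes of $\pi$, where $1\le j<|\pi|$. By Lemma S4, every contributing $\tau$ satisfies $\tau\cap\pi=\pi^j$. Thus (S11) gives

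$$\lambda\le|\pi^j\setminus\pi'|.$$

Equality is attained by $\tau=\pi^j$, for which $C_\pi\cap C_\tau=C_\pi$. The largest detected $\lambda$ is therefore $|\pi^j\setminus\pi'|$. Taking differences in $j$, and using $|\pi\setminus\pi'|$ for the source, we know which positions of $\pi$ hold nodes of $\pi'$.

We also know their positions on $\pi'$. At a generic point of the facet, $\pi$ and $\pi'$ are the only maximal paths. Indeed, a further maximal path $\pi''$ would make $G_\pi-G_{\pi''}$ a positive multiple of $G_\pi-G_{\pi'}$. The linear coefficients lie in $\{-1,0,1\}$, so this forces $\pi''=\pi'$.

Exchanging the terminal segments of $\pi$ and $\pi'$ at a common node $v$ preserves their total value, and hence produces two maximal paths. So $\pi$ and $\pi'$ agree either up to $v$ or from $v$ onwards. Now fix a position of $\pi$ that holds no node of $\pi'$. Common nodes before it have the same position on both paths when counted from the start. Common nodes after it have the same position when counted from the end.

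*Step 3: shared nodes of all paths.* Suppose $v\neq r$ lies on both $\pi$ and $\pi''$. Choose interior points of their cells, and increase the $v$-coordinate of both points by a large amount. They remain interior points. Moreover, every maximal path along the segment joining them now contains $v$.

Perturb the endpoints so that the segment avoids all intersections of distinct tie hyperplanes. It then passes through a sequence of cells in which consecutive cells share a facet. For each consecutive pair of paths, one is a neighbour of the other, and both contain $v$.

The identifications of Step 2, together with the common last node $r$, therefore generate the relation of being the same node. Every edge lies on a path in $\Pi_A$, so the graph is determined.

### S2.4. Recovering the weights

Mark quantities in the second network with a tilde. In either case, Section S2.3 gives an isomorphism between the two ancestral graphs of $r$. It fixes $r$ and the sources, and preserves the variances on $V^\circ$ and the weights of all paths in $\Pi_A$. Identify the two graphs through this isomorphism.

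Let $\tau$ start at $k$. Prefixing a fixed path from a source to $k$ shows that $h_k=\tilde c(\tau)-c(\tau)$ depends only on $k$. We have $h_r=0$ and $h_s=0$ for $s\in A$. It follows that $\tilde\Psi_{1,k}=e^{\alpha h_k}\Psi_{1,k}$. Fix $s\in A$. Since $\Psi_1/\beta_s$ is known,

$$\sum_{k\in V^\circ}\Big(1-\frac{\beta_s}{\tilde\beta_s}e^{\alpha h_k}\Big)\Psi_{1,k}=0\qquad\text{for every }B.\tag{S12}$$

Suppose some coefficient is nonzero. Choose such a node $k$ with no proper ancestor of this kind. Take $\pi\in\Pi_A$ through $k$, let $B$ consist of its source, and put

$$\varphi=\varphi_{m_\pi+\alpha\nu(\pi_k),\,\nu(\pi)}.$$

Under either (U) or (E), this density determines both $\pi$ and $k$. By (S7) and Lemma S4, it occurs in $\Psi_{1,k}$, and it can occur in $\Psi_{1,k'}$ only if $k'=k$ or $k'$ is an ancestor of $k$. Applying $\partial_\varphi$ to (S12) gives a contradiction.

All coefficients therefore vanish. Taking $k=r$ gives $\beta_s=\tilde\beta_s$, and so $\sigma_s=\tilde\sigma_s$. Then every $h_k$ is zero, and $\tilde c_{ij}-c_{ij}=h_j-h_i=0$ on every edge. Also $F=\tilde F$, because $X_s=Z_s+\varepsilon_s$ in the original model and a Gaussian characteristic function has no zeros.

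Finally, let $r$ range over all gauges that are not sources. Their ancestral graphs cover $\mathcal D$, because all sinks are gauged and no node is isolated. The isomorphisms agree on overlaps. Under (U), a non-source node is determined by its variance. Under (E), it is determined by the weight of any incoming edge. The same holds for the inverse maps, so they combine into one isomorphism that fixes every gauge. ∎

## S3. Proofs for Section 3

**Proof of Corollary 1.** Each parameter space is a countable disjoint union of open subsets of Euclidean spaces, one for each labelled graph. Exhaust it by increasing compact sets $\Theta_1,\Theta_2,\dots$, each involving finitely many graphs.

Let $H_\theta$ be the distribution function of $X_O$, and let $H_n$ be its empirical version. The law of $X_O$ is weakly continuous in $\theta$ and has continuous margins. Hence $\theta\mapsto H_\theta$ is continuous in the supremum norm.

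Take the first $N\le n$ for which $\min_{\theta\in\Theta_N}\|H_\theta-H_n\|_\infty\le n^{-1/3}$, and let $\hat\theta_n$ be a minimizer. If there is no such $N$, choose $\hat\theta_n$ arbitrarily.

For the true parameter $\theta_0$, the Vapnik–Chervonenkis inequality gives $\|H_n-H_{\theta_0}\|_\infty=o(n^{-1/3})$ almost surely. Thus $\hat\theta_n$ eventually stays in one compact set, and every limit point has distribution function $H_{\theta_0}$. Theorems 1 and 2 complete the proof. ∎

**Proof of Theorem 3.** Write $J_l=(t_{l-1},t_l]$. Let $H_{ab}$ be the distribution function of $(G_a,G_b)$, with margins $H_a$ and $H_b$. By (2),

$$X_r=(X_a+G_a)\vee(X_b+G_b)\vee R,$$

where $(G_a,G_b,R)$ is independent of $(X_a,X_b)$ and $R\le X_r$. The conditional probability $p_{ab}(l,m)$ estimated by $\hat H_{ab}(l,m)$ therefore satisfies

$$H_{ab}(t_{l-1},t_{m-1})-1/N\le p_{ab}(l,m)\le H_{ab}(t_l,t_m).$$

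The differences $H_{ab}(t_l,t_m)-H_{ab}(t_{l-1},t_{m-1})$ telescope along diagonals and sum to at most $2N$. So $h^2\sum p_{ab}(l,m)$ is within $12T^2/N$ of the integral of $H_{ab}$ over $[-T,T]^2$.

Likewise, each one-dimensional sum is within $4T/N$ of the integral of its margin. These sums and integrals lie in $[0,2T]$, so their products differ by at most $16T^2/N$. By Hoeffding's covariance identity, the integral of $H_{ab}-H_aH_b$ over $[-T,T]^2$ is the covariance of the clipped variables. The population version of $\hat\gamma_{ab}$ is thus within $28T^2/N+\beta(T)$ of $\gamma_{ab}$.

There are at most $d^2N^2$ cells. Each has probability at least $q^2$, since the source variables are independent. By Chernoff's bound, a given cell has fewer than $nq^2/2$ observations with probability at most $e^{-nq^2/8}$. Otherwise, by Hoeffding's inequality, its frequency has error above $1/N$ with probability at most $2e^{-nq^2/N^2}$.

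With the stated probability, all frequencies therefore have error at most $1/N$. This adds at most $12T^2/N$ to the error in each score, and hence

$$\max_{a\ne b}|\hat\gamma_{ab}-\gamma_{ab}|<s/4.$$

The catchment of the confluence where $a$ and $b$ meet is $\{a\}\cup\{b'\ne a:\gamma_{ab'}\ge\gamma_{ab}\}$. Every other source $b'$ satisfies $\gamma_{ab'}\le\gamma_{ab}-s$. Step 4 of the algorithm therefore returns exactly the catchments.

For the last assertion, let $C$ denote constants depending only on $\alpha$ and the bound on path weights and variances. We have $\beta(T)\le Ce^{-T^2/C}$ and $\mathbb P(X_r>u)\le C|V|e^{-\alpha u}$. Each source density is at least $e^{-\alpha x}/C$ for $x\ge0$. The hypotheses consequently hold with

$$T=C\sqrt{\log(2+1/s)},\qquad N=\lceil CT^2/s\rceil,\qquad u=T+\alpha^{-1}\log(C|V|N),\qquad q=\frac{e^{-2\alpha T}}{C|V|N^2}.$$

It suffices that $n\ge C|V|^2N^6e^{4\alpha T}\log(|V|N/\eta)$. This threshold is $O(|V|^2s^{-7}\log(|V|/\eta))$. ∎
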